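\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hI}{\hat{I}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Change Rate Estimation in Web Page Crawling:\\ A Proof by Second Moments Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A web crawler has to learn how often a page changes, although each visit reveals only whether some change took place since the previous one. Avrachenkov, Patil, and Thoppe \cite{APT20} gave two online estimators for this task. They proved that both converge almost surely and bounded their expected errors, using the strong law of large numbers, a Chernoff bound, the ODE method with a stability theorem, and a finite sample analysis from reinforcement learning.

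We prove both of their theorems, under the same hypotheses, with none of these tools and with no martingale theory. Almost sure convergence of both estimators comes from telescoping the cube of an error. The two rates come from an identity for binomial probabilities and a short induction. The argument also identifies the exact condition under which the first estimator attains the stated rate.
\end{abstract}

\section{Introduction}

A search engine can visit only so many pages per unit time, and the best way to share out these visits depends on how quickly each page changes. Azar et al.\ \cite{Azar} showed how to compute near-optimal crawling rates once the change rates are given. Estimating the change rates is complicated by the fact that several changes between two visits look the same as one \cite{Cho}.

Avrachenkov, Patil, and Thoppe \cite{APT20} introduced two estimators that cope with this at constant cost per visit. One is motivated by the Law of Large Numbers (LLN) and the other by Stochastic Approximation (SA). Their main result is a pair of theorems, one for each estimator, each asserting almost sure (a.s.) convergence and a rate in expectation. The journal version \cite{APT21} proves these theorems by the same method.

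That method is much heavier than the estimators. For the LLN estimator, the error is split twice, and a Chernoff bound is applied at a tuned threshold. For the SA estimator, convergence is obtained by checking six conditions for the convergence and stability theorems in \cite{Borkar}, and the rate by following the proof of \cite[Theorem~3.1]{Dalal}. The usual shortcut in such problems is the Robbins--Siegmund theorem \cite{RS}, which in turn rests on the supermartingale convergence theorem.

Our contribution is a short and complete proof of both theorems that uses no probabilistic limit theorem and no tail bound. Two observations make this possible. First, although the SA noise grows with the iterate, the absolute error can \emph{increase} by at most a constant multiple of the stepsize. This lets us pass directly from second moments to a.s.\ convergence. Second, the random denominator of the LLN estimator can be absorbed into the binomial distribution by adding one observation. The elementary devices that we use to exploit these facts have earlier sources, which we credit in Section~\ref{sub:comp}.

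Section~\ref{sec:setup} describes the model and the estimators. Section~\ref{sec:est} contains the proofs and compares them with the known ones. Section~\ref{sec:concl} concludes.

\section{Setup, Goal, and Key Contributions}
\label{sec:setup}

\noindent\textbf{Setup}: The model is that of \cite{APT20}. Pages are treated separately there, so we fix one and drop its index. The page changes at the points of a Poisson process with unknown rate $\Delta>0$. It is visited at time $t_0=0$ and at the points $t_1<t_2<\cdots$ of an independent Poisson process with known rate $p>0$. Let $I_k$ be the indicator of a change in $(t_{k-1},t_k]$, and let $\hI_k=I_1+\cdots+I_k$. Given deterministic positive sequences $\{\alpha_k\}$ and $\{\eta_k\}$, the two estimators are defined as follows.
\begin{itemize}
\item \emph{LLN Estimator}:
\begin{equation}\label{eq:LLN}
x_k=\frac{p\,\hI_k}{k+\alpha_k-\hI_k},\qquad k\ge1.
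\end{equation}
\item \emph{SA Estimator}: starting from any $y_0\in\mathbb{R}$,
\begin{equation}\label{eq:SA}
y_{k+1}=y_k+\eta_k\,[I_{k+1}(y_k+p)-y_k],\qquad k\ge0.
\end{equation}
\end{itemize}

\noindent\textbf{Goal}: Prove Theorems 1 and 2 of \cite{APT20} from first principles. They are restated below with the same numbers, hypotheses, and conclusions.

\medskip
\noindent\textbf{Key Contributions}: One lemma, proved by a telescoping sum, gives $x_k\to\Delta$ and $y_k\to\Delta$ a.s. It takes the place of the strong law, the ODE method, and the stability theorem. The rates
\begin{enumerate}
\item $\E|x_k-\Delta|=O(\max\{k^{-1/2},\alpha_k/k\})$ and
\item $\E|y_k-\Delta|=O(k^{-\gamma/2})$ for $\eta_k=(k+1)^{-\gamma}$, $0<\gamma<1$,
\end{enumerate}
each need one second moment calculation. As a by-product, the first rate holds if and only if $k^{3/2}(\Delta/(\Delta+p))^k=O(\alpha_k)$.

\section{Change Rate Estimation}
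\label{sec:est}

We begin with the two facts needed for both estimators. We then treat each estimator in turn and finish by discussing related proofs.

\subsection{Common Ingredients}

Given the gaps $\tau_k=t_k-t_{k-1}$, the indicators $I_k$ concern disjoint intervals of the change process. They are therefore conditionally independent, and $I_k=0$ with probability $e^{-\Delta\tau_k}$. The gaps are iid exponential with rate $p$, so $\{I_k\}$ is iid with
\[
\lambda:=\Pr\{I_k=0\}=\int_0^\infty pe^{-(p+\Delta)\tau}\,d\tau=\frac{p}{\Delta+p},
\qquad
\mu:=\Pr\{I_k=1\}=\frac{\Delta}{\Delta+p}.
\]

The following lemma is our only tool for a.s.\ convergence.

\begin{lemma}\label{lem}
For $k\ge n$, let $a_k\ge0$ be random variables and $h_k>0$ be constants such that
\[
a_{k+1}\le a_k+h_k,\qquad \sum_k h_k=\infty,\qquad \sum_k h_k\,\E[a_{k+1}^2]<\infty.
\]
Then $a_k\to0$ a.s.
\end{lemma}

\begin{proof}
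The series $\sum_k h_ka_{k+1}^2$ has finite mean, so it is finite a.s. Fix a sample path on which it is finite. Since $\sum_k h_k=\infty$, some subsequence of $\{a_k\}$ tends to $0$. By convexity of $t^3$ on $[0,\infty)$,
\[
a_{k+1}^3-a_k^3\le 3a_{k+1}^2(a_{k+1}-a_k)\le 3h_ka_{k+1}^2,
\qquad\text{so}\qquad
\sup_{j\ge k}a_j^3\le a_k^3+3\sum_{j\ge k}h_ja_{j+1}^2.
\]
Letting $k\to\infty$ along the subsequence gives $\limsup_j a_j=0$.
\end{proof}

\subsection{LLN Estimator}

The only outcome on which a small $\alpha_k$ can do harm is $\hI_k=k$. We evaluate its contribution exactly and bound all the other outcomes together.

\begin{theorem}\label{thm:LLN}
Let $x_k$ be defined by \eqref{eq:LLN}, where $\alpha_k>0$ and $\alpha_k/k\to0$.
\begin{enumerate}
\item We have $x_k\to\Delta$ a.s.
\item If also $\log(k/\alpha_k)/k\to0$, then $\E|x_k-\Delta|=O(\max\{k^{-1/2},\alpha_k/k\})$.
\end{enumerate}
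\end{theorem}

\begin{proof}
Put $a_k=|\hI_k/k-\mu|$ and $h_k=1/(k+1)$. From $k$ to $k+1$, the average $\hI_k/k$ moves by $h_k(I_{k+1}-\hI_k/k)$, so $a_{k+1}\le a_k+h_k$. Also, $\E[a_{k+1}^2]=\mu\lambda h_k$. Lemma~\ref{lem} gives $\hI_k/k\to\mu$, and hence $x_k\to p\mu/\lambda=\Delta$ a.s. This is Statement (1).

For Statement (2), let $b_k(s)=\binom ks\mu^s\lambda^{k-s}$ be the probability that $\hI_k=s$. On this event,
\[
|x_k-\Delta|=\frac{g_k(s)}{k+\alpha_k-s},\qquad\text{where } g_k(s)=|(\Delta+p)s-\Delta(k+\alpha_k)|.
\]
For $0\le s<k$, we have $k+\alpha_k-s\ge k-s\ge(k+1-s)/2$, and so
\begin{equation}\label{eq:shift}
\frac{b_k(s)}{k+\alpha_k-s}\le\frac{2\,b_k(s)}{k+1-s}=\frac{2\,b_{k+1}(s)}{\lambda(k+1)}.
\end{equation}
Multiply by $g_k(s)$ and sum over $s<k$. Since $(\Delta+p)\hI_{k+1}$ has mean $(k+1)\Delta$ and variance $(k+1)p\Delta$, we obtain
\begin{equation}\label{eq:bulk}
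\E\big[|x_k-\Delta|\,\ind{\hI_k<k}\big]
\le\frac{2\,\E[g_k(\hI_{k+1})]}{\lambda(k+1)}
\le\frac{2}{\lambda}\cdot\frac{\sqrt{(k+1)p\Delta}+\Delta|\alpha_k-1|}{k+1},
\end{equation}
which is of the required order. The outcome $\hI_k=k$ contributes $\mu^k|pk/\alpha_k-\Delta|$. This is exponentially small, because $\mu<1$ and $k/\alpha_k=e^{o(k)}$.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $r_k=\max\{k^{-1/2},\alpha_k/k\}$. The bound \eqref{eq:bulk} uses only $\alpha_k>0$, so for every positive sequence
\[
\E|x_k-\Delta|=pk\mu^k/\alpha_k+O(r_k).
\]
Consequently, $\E|x_k-\Delta|=O(r_k)$ if and only if $k^{3/2}\mu^k=O(\alpha_k)$. Indeed, both conditions hold automatically along the indices with $\alpha_k\ge1$, while $r_k=k^{-1/2}$ at all other indices.
\end{remark}

\subsection{SA Estimator}

The rule \eqref{eq:SA} adds $\eta_kp$ to the estimate when a change is seen, and multiplies the estimate by $1-\eta_k$ otherwise. We work directly with these two moves.

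\begin{theorem}\label{thm:SA}
Let $y_k$ be defined by \eqref{eq:SA}, where $\eta_k>0$.
\begin{enumerate}
\item If $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then $y_k\to\Delta$ a.s.
\item If $\eta_k=(k+1)^{-\gamma}$ for some $\gamma\in(0,1)$, then $\E|y_k-\Delta|=O(k^{-\gamma/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\eta_k\to0$. Choose $n$ so that $\eta_k\le1/2$ for all $k\ge n$, and consider only such $k$. Let $e_k=y_k-\Delta$ and $m_k=\E[e_k^2]$, which is finite because $e_k$ takes finitely many values. We have
\begin{equation}\label{eq:moves}
e_{k+1}=
\begin{cases}
e_k+\eta_kp, & \text{if } I_{k+1}=1,\\
e_k-\eta_ky_k=(1-\eta_k)e_k-\eta_k\Delta, & \text{if } I_{k+1}=0.
\end{cases}
\end{equation}
Square and take expectations. Since $I_{k+1}$ is independent of $y_k$ and $\mu p-\lambda y_k=-\lambda e_k$,
\begin{equation}\label{eq:rec}
m_{k+1}=(1-2\lambda\eta_k)m_k+\eta_k^2\big(\mu p^2+\lambda\E[y_k^2]\big)
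\le(1-\lambda\eta_k)m_k+C\eta_k^2.
\end{equation}
Here $C=\mu p^2+2\lambda\Delta^2$, and the inequality uses $y_k^2\le2e_k^2+2\Delta^2$ and $2\eta_k^2\le\eta_k$.

For Statement (1), multiply \eqref{eq:rec} by $1+\lambda\eta_k\le2$ to get
\[
\lambda\eta_km_{k+1}\le m_k-m_{k+1}+2C\eta_k^2.
\]
Summing gives $\sum_k\eta_km_{k+1}<\infty$. Moreover, \eqref{eq:moves} shows that $|e_{k+1}|\le|e_k|+(\Delta+p)\eta_k$. Lemma~\ref{lem}, with $a_k=|e_k|$ and $h_k=(\Delta+p)\eta_k$, now gives $e_k\to0$ a.s.

For Statement (2), since $\gamma<1$, we may enlarge $n$ so that
\[
\frac{\eta_{k+1}}{\eta_k}\ge1-\frac1{k+2}\ge1-\frac{\lambda\eta_k}{2}\qquad\text{for all }k\ge n.
\]
Let $K=\max\{2C/\lambda,\ m_n/\eta_n\}$. The bound $m_k\le K\eta_k$ holds at $k=n$. If it holds at $k$, then \eqref{eq:rec} and $C\le\lambda K/2$ give
\[
m_{k+1}\le K\eta_k(1-\lambda\eta_k/2)\le K\eta_{k+1}.
\]
It thus holds for all $k\ge n$, and $\E|e_k|\le\sqrt{K\eta_k}=O(k^{-\gamma/2})$.
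\end{proof}

\begin{remark}
Random initial values are covered as well. Let $y_k^{(0)}$ and $y_k^{(1)}$ be the iterates started at $0$ and $1$. Since \eqref{eq:SA} is affine, $y_k=y_k^{(0)}+y_0\,(y_k^{(1)}-y_k^{(0)})$. Hence Statement (1) holds for every real random variable $y_0$, and Statement (2) for every integrable $y_0$ independent of $\{I_k\}$.
\end{remark}

\subsection{Comparison with Existing Proofs}
\label{sub:comp}

The only proofs we know that were written for these estimators are those in \cite{APT20,APT21}. General methods give shorter ones, so we compare with these too.

We start with a.s.\ convergence. The standard alternative to the ODE method is to derive \eqref{eq:rec} conditionally on the past and apply the Robbins--Siegmund theorem \cite{RS}; see \cite{LY} for a modern account. Another is to prove that the weighted noise series converges and then argue along each path, as in \cite{KR}. Both are brief on the page because they quote a convergence theorem for supermartingales or random series, which is usually proved by an upcrossing or maximal inequality. In our proof, the one display in Lemma~\ref{lem} does all of this work. There is no filtration, no decomposition into drift and noise, and no separate proof of stability. The price is generality: we use the bound $|e_{k+1}|\le|e_k|+(\Delta+p)\eta_k$, which has no analogue for an arbitrary SA scheme.

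Lemma~\ref{lem} is a variant of known results. Its closest relatives are \cite[Proposition~2]{AIS}, \cite[Lemma~A.5]{Mairal} with the stochastic version that follows it, and an extension by Orabona stated in \cite{LY}. The lemma in \cite{Mairal} is proved by contradiction, by following the crossings between two levels. Applying it to $e_k^2$ would require $|e_{k+1}^2-e_k^2|=O(\eta_k)$, and hence a prior bound on the iterates. Telescoping the cube avoids both the crossings and this bound. The idea of passing to a higher power comes from continuous-time versions of Barb\u{a}lat's lemma; see \cite{Tao} and the proof of \cite[Lemma~6]{FW}. For averages of bounded variables, the criterion goes back to \cite{DEL}.

Next, consider the LLN rate. The proof in \cite{APT20} uses four auxiliary error terms and a sequence of thresholds. It can be shortened by splitting once, at $k-\hI_k=\lambda k/2$, but one still has to prove or quote an exponential tail bound. Relation \eqref{eq:shift} removes this need, leaving only the variance of a binomial variable. It also isolates the contribution of $\hI_k=k$ exactly, which is what yields Remark~\ref{rem:sharp}. The equality in \eqref{eq:shift} is the classical one behind the formula for $\E[1/(X+1)]$ with $X$ binomial; see \cite{CS} for such formulas.

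Finally, consider the SA rate. The argument in \cite{Dalal}, to which \cite{APT20} refers, unrolls a recursion like \eqref{eq:rec} and estimates the resulting products and sums. The induction above is shorter, but we claim no novelty for it. Summing a second moment recursion goes back to Robbins and Monro \cite{RM}, and extracting a rate from it to Chung \cite{Chung}.

\section{Conclusion and Future Work}
\label{sec:concl}

Both convergence theorems of \cite{APT20} follow from second moments, one binomial identity, and a telescoping sum of cubes. The same calculation shows exactly how small $\alpha_k$ may be in the LLN estimator.

The journal version \cite{APT21} adds a third estimator with a momentum term, which we have not treated. Its increments depend on earlier increments, so the one-step bound that we used does not carry over directly. It would be interesting to find a measure of its error to which Lemma~\ref{lem} applies.

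\end{document}
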